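# How much negative mass does linear distributional reinforcement learning predict?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cramér-based algorithm of Bellemare, Le Roux, Castro and Moitra (2019) converges with linear function approximation, at the price of predicting negative probabilities. We determine how much negative mass its fixed point can carry on $k$ atoms, when the features include a constant and the atoms cover the range of returns. The negative mass never exceeds $(\sqrt k-1)/2$, and this order is attained at every discount factor. In a fixed problem it is $o(\sqrt k)$, and every rate $k^\alpha$ with $0<\alpha<1/2$ occurs in a deterministic environment. State aggregations are the only features that always keep it bounded. For any other features and any discount factor, there is an environment in which the value function is learned exactly, the negative mass grows polynomially, and the limiting prediction is not a signed measure. As a consequence, predicted expected utilities are stable for Hölder exponents above $1/2$ and can diverge below $1/2$.

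## 1 Introduction

Categorical methods for distributional reinforcement learning describe the random return by weights on $k$ fixed atoms (Bellemare et al., 2017; Rowland et al., 2018). Bellemare et al. (2019) let these weights be unconstrained linear functions of state features, and trained them with an extension of the Cramér distance. They obtained a convergence guarantee under function approximation. They also observed that their Atari agents do output negative weights.

Later theory has kept this parametrization and treats the predictions as signed measures of unit mass. Lyle et al. (2019) compared their means with those of ordinary temporal-difference learning, and Bellemare et al. (2023, Chapter 9) developed the contraction theory. Peng et al. (2025) and Jin et al. (2025) proved sample complexity bounds that do not grow with $k$, which makes it attractive to use many atoms. All these guarantees concern means, or integrals of cumulative distribution functions. They allow the negative mass to be of order $k$, and do not say whether it grows at all.

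In this paper we ask what happens to the negative mass as atoms are added. One might expect it to stay bounded, as it does when the true distributions are regressed on the features. Bootstrapping changes this. Each Bellman update moves the existing oscillations to a finer scale, and each regression adds new ones. We show that this compounding can occur for all features except state aggregations, and that its critical growth exponent is $1/2$.

Our upper bounds use the Bellman equation for characteristic functions (Farahmand, 2019), recently used for contraction arguments by Wang et al. (2026) and Cai et al. (2026). Our lower bounds have relatives in other fields. Dumnich and Neel (2017) study when dilation equations with signed coefficients have measure solutions. Dowker et al. (2010) obtain unbounded variation for quantum measures from the absolute row sums of a unitary matrix, and Lemma 3 below uses the same kind of path counting. We know of no earlier result on the growth of negative mass at the linear distributional fixed point.

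## 2 Background

We consider policy evaluation on a finite state space $\mathcal X$, with irreducible transition matrix $P$, stationary distribution $\xi$ and discount factor $\gamma\in(0,1)$. On leaving $x$ the agent receives a random reward $R(x)$, independent of the next state. Rewards lie in $[0,1-\gamma]$, so returns lie in $[0,1]$. The features span a subspace $V\subseteq\mathbb R^{\mathcal X}$, and **we assume throughout that $V$ contains the constant vector $\mathbf 1$**. We call $(\mathcal X,P,R,\gamma,V)$ a *problem*.

A prediction $\eta$ assigns a signed measure $\eta(x)$ on $[0,1]$ to each state. Matrices act on the state index, so that $(P\eta)(x)=\sum_yP(x,y)\eta(y)$. Writing $S_\#$ for the push-forward by a map $S$, the distributional Bellman operator is
$$(T\eta)(x)=\mathbb E\big[(z\mapsto R(x)+\gamma z)_\#(P\eta)(x)\big].$$
Its fixed point $\eta^\pi$ consists of the true return distributions.

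### 2.1 Norms on Predictions

For $v\in\mathbb C^{\mathcal X}$ let $\|v\|_\xi^2=\sum_x\xi(x)|v(x)|^2$. By Jensen's inequality and stationarity, $\|Pv\|_\xi\le\|v\|_\xi$ (Tsitsiklis and Van Roy, 1997). If $\eta,\eta'$ have unit mass at every state and cumulative distribution functions $F_x,F'_x$, their Cramér distance is given by
$$\ell(\eta,\eta')^2=\sum_x\xi(x)\int_0^1\big(F_x(z)-F'_x(z)\big)^2dz .$$
We write $|\mu|$ for the total variation norm of a signed measure, and $\|\eta\|_{TV}=\sum_x\xi(x)|\eta(x)|$.

### 2.2 The Linear Fixed Point

Let $k\ge2$ and $h=1/(k-1)$, and take the atoms $z_j=jh$ for $0\le j<k$. The categorical projection $\Pi_C$ splits each point mass between its two neighbouring atoms, preserving the mean. Equivalently, it averages the cumulative distribution function over each cell $[z_j,z_{j+1})$.

Let $\Pi$ be the matrix of the $\xi$-orthogonal projection onto $V$. It satisfies $\Pi\mathbf 1=\mathbf 1$ and $\xi(x)\Pi(x,y)=\xi(y)\Pi(y,x)$.

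Bellemare et al. (2019) fit a prediction $\Phi\Theta$ to a target $\mathbf P\in\mathbb R^{\mathcal X\times k}$, penalizing deviations from unit mass with a weight $\lambda>0$. For targets of unit mass, their loss is a quadratic form with a positive definite $k\times k$ matrix $C_\lambda$. This matrix cancels from the normal equations $\Phi^\top\mathrm{diag}(\xi)(\Phi\Theta-\mathbf P)C_\lambda=0$. Their projected Bellman process is therefore the iteration of
$$U=\Pi\,\Pi_C\,T .$$

Both projections are nonexpansive in $\ell$. The operator $T$ maps a difference $G_x(z)$ of cumulative distribution functions to $\mathbb E\sum_yP(x,y)G_y((z-R(x))/\gamma)$, so it contracts $\ell$ by $\sqrt\gamma$. Hence $U$ has a unique fixed point $\eta_k$ of unit mass. This is also the fixed point studied by Peng et al. (2025) and Jin et al. (2025). Its *negative mass* is
$$N_k=\sum_x\xi(x)\sum_j\max\{0,-\eta_k(x,z_j)\}=\tfrac12\big(\|\eta_k\|_{TV}-1\big).$$

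Neither $T$ nor $\Pi_C$ increases $\|\cdot\|_{TV}$, and $\Pi$ multiplies it by at most
$$\kappa=\max_x\sum_y|\Pi(x,y)| .$$
In particular, the best approximation $\Pi\Pi_C\eta^\pi$ has total variation at most $\kappa$ for all $k$. Any growth of $N_k$ in a fixed problem is due to bootstrapping.

## 3 Passing to Infinitely Many Atoms

Finite signed measures are not complete under the Cramér distance, so the limit of $\eta_k$ must be sought in a larger space. We proceed in three steps:

1. We complete the space, which gives a fixed point $\eta_\infty$ that involves no grid.
2. We express the categorical projection as an average over frequencies.
3. We deduce that all the fixed points have bounded characteristic functions.

Let $\mathcal G$ be the space of generalized derivatives $\mu$ of functions $F$ that vanish on $(-\infty,0)$, are square integrable on $[0,1]$, and equal a constant $m$ on $(1,\infty)$. We call $m$ the mass of $\mu$. For Lipschitz $f$ put
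$$\langle\mu,f\rangle=mf(1)-\int_0^1f'(z)F(z)\,dz,\qquad \hat\mu(t)=\langle\mu,e^{it\,\cdot}\rangle .$$
For a signed measure these are the usual integral and characteristic function.

The operators $T,\Pi,\Pi_C$ act on $\mathcal G^{\mathcal X}$ through the functions $F$, with the same contraction properties. The elements of unit mass form a complete space under $\ell$. So $\Pi T$ has a unique fixed point $\eta_\infty$ of unit mass. With $D(t)=\mathrm{diag}(\mathbb Ee^{itR(x)})$ we have
$$\widehat{\Pi T\eta}(t)=A(t)\hat\eta(\gamma t),\qquad A(t)=\Pi D(t)P,\qquad \|A(t)v\|_\xi\le\|v\|_\xi. \tag{1}$$

The next lemma is the classical attenuation formula for linear interpolation (see Gautschi, 1972). What we need from it is that the weights form a probability vector.

**Lemma 1 (Averaging over frequencies).** *For real $t$ let $t_n=t+2\pi n/h$ and $w_n=\operatorname{sinc}^2(t_nh/2)$, where $\operatorname{sinc}u=\sin(u)/u$. Then $\sum_{n\in\mathbb Z}w_n=1$ and $1-w_0\le t^2h^2/12$. For every finite signed measure $\mu$ on $[0,1]$,*
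$$\widehat{\Pi_C\mu}(t)=\sum_{n\in\mathbb Z}w_n\hat\mu(t_n).$$

All proofs are given in the appendix.

**Lemma 2 (Bounded characteristic functions).** *In every problem, $\|\hat\eta_k(t)\|_\xi\le1$ for all real $t$ and all $2\le k\le\infty$. Moreover,*
$$\|\hat\eta_k(t)-\hat\eta_\infty(t)\|_\xi\le\frac{t^2h^2}{6(1-\gamma^2)},\qquad \ell(\eta_k,\eta_\infty)^2\le\frac{h}{2\sqrt{1-\gamma^2}} .$$

A generalized function with bounded Fourier transform is called a *pseudomeasure*. Lemma 2 says that the predictions always converge to pseudomeasures as atoms are added.

## 4 Analysis

We first find the possible sizes of $N_k$. We then identify the features for which it can diverge, and the statistics that survive when it does.

### 4.1 The size of the negative mass

#### 4.1.1 The worst case for a given number of atoms

**Theorem 1 (Square-root law).** *In every problem and for every $k$,*
$$\sum_x\xi(x)\sum_j\eta_k(x,z_j)^2\le1\qquad\text{and}\qquad N_k\le\frac{\sqrt k-1}{2}.$$
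*Conversely, for every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for each sufficiently large $k$, some problem with discount $\gamma$ has $N_k\ge c_\gamma\sqrt k$.*

A probability vector lies in the unit ball of $\ell_1$. On average over states, the linear fixed point lies in the unit ball of $\ell_2$. This bound does not involve the discount factor, the number of states or the features.

The examples in Theorem 1 use more features as $k$ grows. We next keep the problem fixed and refine only the grid.

#### 4.1.2 Growth in a fixed problem

For one family of problems the growth rate can be computed exactly. Take integers $d\ge2$ and $L\ge1$, and rewards $r_0<\dots<r_{d-1}$ in $[0,1-\gamma]$. Take a symmetric $d\times d$ projection matrix $\Pi_0$ with $\Pi_0\mathbf 1=\mathbf 1$.

The *cycle problem* has states $(i,a)$ with $0\le i<L$ and $a\in\mathbb Z/d\mathbb Z$. Its transitions are $(i,a)\to(i+1,a)$ for $i<L-1$, and $(L-1,a)\to(0,a+1)$. The reward is $r_a$ at $(0,a)$ and zero elsewhere. The features span the range of $\Pi_0$ on the layer $i=0$, and each other state has its own indicator feature.

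**Lemma 3 (Exact rate on a cycle).** *Suppose that $r_{a+1}-r_a>\gamma^L$ for $0\le a<d-1$. Let $\rho$ be the spectral radius of the matrix $M(a,b)=|\Pi_0(a+1,b)|$. Then*
$$\|\eta_k\|_{TV}=\Theta(k^\alpha),\qquad \alpha=\frac{\log\rho}{L\log(1/\gamma)} .$$
*If $\rho>1$, then $\eta_\infty(x)$ is not a finite signed measure for some $x$.*

**Theorem 2 (Possible growth rates).**

1. *In every fixed problem, $N_k=o(\sqrt k)$.*
2. *For every $\gamma\in(0,1)$ and $\alpha\in(0,1/2)$, there is a problem with discount $\gamma$, deterministic transitions and deterministic rewards in which $N_k=\Theta(k^\alpha)$.*

The positive exponents for which $N_k=\Theta(k^\alpha)$ is possible are therefore exactly those below $1/2$. In the examples of part 2, every true return distribution is a point mass.

Part 1 rests on a conservation law. Along the frequencies $t,t/\gamma,t/\gamma^2,\dots$, the squared norm of $\hat\eta_\infty$ decreases by at least the squared regression residual at each step. The residuals are thus square summable across scales, whereas growth of order $\sqrt k$ would need them to stay large.

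### 4.2 Which features keep it bounded

We call $V$ a *state aggregation* if it consists of all vectors that are constant on the classes of some partition of $\mathcal X$. The tabular representation is one example.

**Theorem 3 (Aggregation or divergence).** *Fix $\mathcal X$, a positive probability vector $\xi$, a subspace $V\ni\mathbf 1$ and any $\gamma\in(0,1)$.*

1. *If $V$ is a state aggregation, then $N_k=0$ for all $k$ in every problem with these data.*
2. *Otherwise there are rewards, and a positive transition matrix with stationary distribution $\xi$, such that:*
   - *$N_k\ge ck^\alpha$ for some $c,\alpha>0$ and all large $k$;*
   - *$\eta_\infty(x)$ is not a finite signed measure for some $x$;*
   - *the ordinary Bellman operator $v\mapsto\mathbb ER+\gamma Pv$ maps $V$ into itself.*

By the last property, the true value function lies in $V$ and is the fixed point of ordinary linear temporal-difference learning. It is also the mean of every $\eta_k$, because $\Pi_C$ preserves means. The divergence cannot be detected from expected values.

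That only aggregations have a nonnegative projection matrix is classical (cf. Douglas, 1965). Theorem 3 adds that a single negative entry, however small, can be amplified without limit, with the given features and at every discount factor. The difficulty is that when $\gamma$ is near 1, different reward sequences give overlapping returns, and their signed weights may cancel. The proof controls these cancellations by making rewards sparse.

### 4.3 Which statistics can be read off

One reason to learn a distribution is to evaluate expected utilities $\langle\eta_k(x),f\rangle$. A Cramér bound controls these when $f$ has a square-integrable derivative. The actual threshold is half a derivative. Let $C^\tau$ denote the Banach space of $\tau$-Hölder functions on $[0,1]$.

**Theorem 4 (Threshold for utilities).**

1. *For $\tau\in(1/2,1]$ there is a constant $C_\tau$ such that $\|\langle\eta_k,f\rangle\|_\xi\le C_\tau\|f\|_{C^\tau}$ for all problems, all $k$ and all $f\in C^\tau$. In each problem, $\langle\eta_k,f\rangle$ converges as $k\to\infty$.*
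2. *For $\tau\in(0,1/2)$ and any $\gamma\in(0,1)$, there are a deterministic problem with discount $\gamma$ and a utility $f\in C^\tau$, with values in $[0,1]$, such that $\sup_k\|\langle\eta_k,f\rangle\|_\xi=\infty$.*

## 5 A Three-State Example

Let the states $0,1,2$ be visited cyclically, with reward $3x/8$ at state $x$ and $\gamma=1/4$. Use the two features $1$ and $x$. This is a cycle problem with $d=3$, $L=1$ and
$$\Pi_0=\frac16\begin{pmatrix}5&2&-1\\2&2&2\\-1&2&5\end{pmatrix},\qquad M=\frac16\begin{pmatrix}2&2&2\\1&2&5\\5&2&1\end{pmatrix}.$$
The characteristic polynomial of $6M$ is $u^3-5u^2-14u-16$, so $\rho\approx1.2065$. Lemma 3 gives $N_k=\Theta(k^\alpha)$ with $\alpha=\log_4\rho\approx0.135$.

Here $\kappa=4/3$, so regressing the true distributions on the same features gives negative mass at most $1/6$ for every $k$. Fitting a straight line through three states is already enough for the bootstrapped limit to have infinite variation.

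## 6 Discussion and Conclusion

Signed measures describe the linear fixed point on each grid, but they do not describe it uniformly in the grid. The uniform description is a bound on the characteristic function, and the exponent $1/2$ that this bound implies is sharp.

These results are consistent with the existing Cramér guarantees, because the positive and negative parts cancel at fine scales. They do show that individual weights and rough statistics need care. A final Cramér projection onto probability distributions, as discussed by Jin et al. (2025), removes the negative mass without increasing the Cramér error to any categorical probability distribution. Reward noise also helps. If every reward has a square-integrable density, then (1) and Lemma 2 make $\hat\eta_\infty$ square integrable, so the limit has a signed density.

Our upper bounds use the constant feature and the assumption that the atoms cover all returns. We have not determined the rate when returns are clipped to a narrower support, as they are in the Atari experiments of Bellemare et al. (2019). We also leave open the best constant $c_\gamma$ in Theorem 1 and the endpoint $\tau=1/2$ in Theorem 4.

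## Appendix

### Passing to infinitely many atoms

**Proof of Lemma 1.** Let $\Lambda(u)=\max\{0,1-|u|\}$. The linear interpolant of $e^{itz}$ on $h\mathbb Z$ is $g(z)=\sum_je^{itjh}\Lambda(z/h-j)$, and $\widehat{\Pi_C\mu}(t)=\int g\,d\mu$.

The function $e^{-itz}g(z)$ is continuous and $h$-periodic. Its $n$-th Fourier coefficient is $\int\Lambda(u)e^{-it_nhu}du=w_n$. These coefficients are summable, so $g(z)=\sum_nw_ne^{it_nz}$ uniformly in $z$. Integrating against $\mu$ gives the formula, and setting $z=0$ gives $\sum_nw_n=1$. The bound on $w_0$ follows from $\sin^2u\ge u^2-u^4/3$. ∎

**Proof of Lemma 2.** By (1) and Lemma 1,
$$\widehat{U\eta}(t)=\sum_nw_nA(t_n)\hat\eta(\gamma t_n). \tag{2}$$
Thus neither $U$ nor $\Pi T$ increases $\sup_t\|\hat\eta(t)\|_\xi$. Start either iteration from $\delta_0$ at every state, for which this supremum is 1. Convergence in $\ell$ implies convergence of $\hat\eta(t)$ for each $t$. This proves the first claim.

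By (2), $\hat\eta_k(t)$ is within $2(1-w_0)\le t^2h^2/6$ of $A(t)\hat\eta_k(\gamma t)$. So $e(t)=\|\hat\eta_k(t)-\hat\eta_\infty(t)\|_\xi$ satisfies
$$e(t)\le t^2h^2/6+e(\gamma t).$$
Since $e(t)\to0$ as $t\to0$, iterating proves the second claim.

With $t_*=\sqrt{12(1-\gamma^2)}/h$ we now have $e(t)\le2\min\{t^2/t_*^2,1\}$. Plancherel's theorem gives
$$\ell(\eta_k,\eta_\infty)^2=\frac1{2\pi}\int\frac{e(t)^2}{t^2}\,dt\le\frac{16}{3\pi t_*}\le\frac h{2\sqrt{1-\gamma^2}}.\qquad∎$$

### The size of the negative mass

We use projections built from Hadamard matrices, a classical source of large projection constants (Sobczyk, 1941). For $d=16^j$, let $H$ be the $2j$-fold tensor power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$. It is symmetric, with entries $\pm1$ and diagonal $+1$. It satisfies $H^2=dI$ and $H\mathbf 1=\sqrt d\,\mathbf 1$. Hence
$$\Pi_H=\tfrac12\big(I+H/\sqrt d\big)$$
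is a symmetric projection fixing $\mathbf 1$. Each of its absolute row sums equals $(1+\sqrt d)/2$.

**Proof of Theorem 1.** By Parseval's identity and Lemma 2,
$$\sum_x\xi(x)\sum_j\eta_k(x,z_j)^2=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}\|\hat\eta_k(t)\|_\xi^2\,dt\le1 .$$
The Cauchy–Schwarz inequality then gives $\|\eta_k\|_{TV}\le\sqrt k$.

For the converse, let $d$ be the largest power of 16 with $h\le(1-\gamma)/(8d)$. Take states $(a,\sigma)$ with $0\le a<d$ and $\sigma=\pm1$. Put $c_a=(a+\frac12)/d$, and let the reward be $(1-\gamma)(c_a+\sigma/(4d))$. Let $V$ consist of the vectors $f(a)+\sigma g(a)$, with $f$ arbitrary and $g$ in the range of $\Pi_H$.

First use the transition matrix $P_0$ that keeps $a$ and resamples $\sigma$ uniformly, with $\xi$ uniform. This matrix is reducible, but the contraction argument of Section 2.2 needs only that $\xi$ is positive and stationary.

Let $\mu(a,\sigma)=m_a+\sigma\Delta_a$ be the fixed point of $\Pi_CT$. Put $w=3/(8d)$. Since $(1-\gamma)/(4d)+\gamma w+h\le w$, the iterates started from $\delta_{c_a}$ remain supported in $[c_a-w,c_a+w]$. So does $\Delta_a$. These intervals are disjoint.

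The measure $\Delta_a$ has zero mass. Its first moment is $(1-\gamma)/(4d)$, because $\Pi_C$ preserves means and the states $(a,\pm1)$ have the same successor distribution. Integrating $z-c_a$ against it gives $|\Delta_a|\ge2(1-\gamma)/3$.

Since $P_0\Pi=P_0$, we have $U\Pi\mu=\Pi\mu$. Thus $\eta_k(a,\sigma)=m_a+\sigma(\Pi_H\Delta)_a$, and
$$\|\eta_k\|_{TV}\ge\frac1d\sum_a|(\Pi_H\Delta)_a|\ge\frac{(1-\gamma)(1+\sqrt d)}3 .$$

Finally, mix $P_0$ with a small multiple of the uniform transition matrix. The chain becomes irreducible and $\xi$ stays uniform. The fixed point of a uniform contraction on a finite-dimensional space depends continuously on the mixing weight, so half of this lower bound persists. As $d>(1-\gamma)(k-1)/128$, the claim follows. ∎

**Proof of Lemma 3.** The stationary distribution is uniform. Let $K_r\mu=\Pi_C(z\mapsto r+\gamma z)_\#\mu$ and $J_b=K_{r_b}K_0^{L-1}$, and write $\mu_a=\eta_k(0,a)$. The fixed point equation reads
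$$\eta_k(i,a)=K_0^{L-i}\mu_{a+1}\quad(1\le i<L),\qquad \mu_a=\sum_b\Pi_0(a,b)J_b\mu_{b+1}.$$
Since $K_0$ does not increase total variation, $\|\eta_k\|_{TV}=\Theta(\sum_a|\mu_a|)$.

Iterating $n$ times gives $\mu_a=\sum_wc_{a,w}\nu_w$, where $w=(b_1,\dots,b_n)$ ranges over all words and
$$c_{a,w}=\Pi_0(a,b_1)\prod_{i=1}^{n-1}\Pi_0(b_i+1,b_{i+1}),\qquad \nu_w=J_{b_1}\cdots J_{b_n}\mu_{b_n+1}.$$
Note that $\sum_{a,w}|c_{a,w}|=\mathbf 1^\top M^n\mathbf 1$. The range of $\Pi_0$ contains $\mathbf 1$, so its diagonal entries are at least $1/d$. Hence $M(a,a+1)>0$ and $M$ is irreducible. Its positive Perron vector gives $\mathbf 1^\top M^n\mathbf 1=\Theta(\rho^n)$.

Let $\beta=\gamma^L$, $S_b(z)=r_b+\beta z$ and $g=\min_{a<d-1}(r_{a+1}-r_a)-\beta>0$. The intervals $I_w=S_{b_1}\circ\dots\circ S_{b_n}([0,1])$ have length $\beta^n$ and mutual distances at least $g\beta^{n-1}$. Each categorical projection moves mass by at most $h$, and each later step shrinks that displacement by $\gamma$. So $\nu_w$ is supported within $h/(1-\gamma)$ of $I_w$.

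For large $k$, choose the largest $n$ with $g\beta^{n-1}>2h/(1-\gamma)$. Then $\beta^n=\Theta(h)$. The measures $\nu_w$ have disjoint supports, each containing $O(1)$ atoms.

Each $\nu_w$ has unit mass, so $|\nu_w|\ge1$. By Lemma 1, no $K_r$ increases the supremum of the modulus of the characteristic function. Lemma 2 therefore gives $\sup_t|\hat\nu_w(t)|\le\sqrt{Ld}$. By Fourier inversion this bounds the weight of each atom, so $|\nu_w|=O(1)$ uniformly in $w$ and $k$. Consequently
$$\sum_a|\mu_a|=\sum_{a,w}|c_{a,w}|\,|\nu_w|=\Theta(\rho^n)=\Theta(k^\alpha).$$

If every $\eta_\infty(0,a)$ were a finite signed measure, the same expansion without $\Pi_C$ would give $\sum_a|\eta_\infty(0,a)|\ge\mathbf 1^\top M^n\mathbf 1$ for all $n$. This is impossible when $\rho>1$. ∎

**Proof of Theorem 2, part 2.** Take $d=16^j$ and $r_a=(1-\gamma)a/d$. Let $L$ be the least integer with $\gamma^L<(1-\gamma)/d$, so that $\gamma^L\ge\gamma(1-\gamma)/d$. For $\Pi_0=\Pi_H$, the exponent in Lemma 3 is at least
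$$\frac{\log\big((1+\sqrt d)/2\big)}{\log\big(d/(\gamma(1-\gamma))\big)} .$$
This tends to $1/2$ as $d\to\infty$. Fix $d$ so that it exceeds $\alpha$.

The subspaces of $\mathbb R^d$ that contain $\mathbf 1$ and have dimension $\operatorname{rank}\Pi_H$ form a connected Grassmannian. One of them is a state aggregation, for which $M$ is stochastic and the exponent is 0. The spectral radius is continuous, so some subspace has exponent exactly $\alpha$. ∎

**Proof of Theorem 2, part 1.** Write $\eta=\eta_\infty$, and let $\zeta=T\eta-\eta=(I-\Pi)T\eta$ be the residual.

*Step 1: the residual is square summable across scales.* By Pythagoras' theorem,
$$\|\hat\zeta(t)\|_\xi^2=\|D(t)P\hat\eta(\gamma t)\|_\xi^2-\|\hat\eta(t)\|_\xi^2\le\|\hat\eta(\gamma t)\|_\xi^2-\|\hat\eta(t)\|_\xi^2 .$$
Telescoping and Lemma 2 give $\sum_{j\in\mathbb Z}\|\hat\zeta(\gamma^jt)\|_\xi^2\le1$. Integrating over $\gamma<|t|\le1$ against $dt/|t|$ yields
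$$\int_{\mathbb R}\|\hat\zeta(t)\|_\xi^2\,\frac{dt}{|t|}\le2\log(1/\gamma). \tag{3}$$

*Step 2: the variation of the limit at scale $s$.* For $\mu\in\mathcal G^{\mathcal X}$ with cumulative functions $F_x$, let
$$\omega_\mu(s)=\sum_x\xi(x)\int_{\mathbb R}|F_x(z)-F_x(z-s)|\,dz .$$
For $s\le1$ the integrand vanishes outside $[0,2]$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\frac{\omega_\mu(s)^2}{s}\le\frac1\pi\int_{\mathbb R}\|\hat\mu(t)\|_\xi^2\;\frac{4\sin^2(ts/2)}{|ts|}\,\frac{dt}{|t|}.$$
For $\mu=\eta$, the right side is at most 2 by Lemma 2. For $\mu=\zeta$, it tends to 0 as $s\to0$, by (3) and dominated convergence.

A change of variables and stationarity give $\omega_{T\eta}(s)\le\gamma\,\omega_\eta(s/\gamma)$. Since $\eta=T\eta-\zeta$,
$$\frac{\omega_\eta(s)}{\sqrt s}\le\sqrt\gamma\;\frac{\omega_\eta(s/\gamma)}{\sqrt{s/\gamma}}+o(1).$$
The upper limit of the left side as $s\to0$ is finite and at most $\sqrt\gamma$ times itself. Hence $\omega_\eta(s)=o(\sqrt s)$.

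*Step 3: return to the grid.* Let $\mu_k=\Pi_C\eta$. Its weight at $(x,z_j)$ is $h^{-1}\int_{z_j}^{z_j+h}(F_x(z)-F_x(z-h))\,dz$, where $F_x$ is the cumulative function of $\eta(x)$. Therefore
$$\|\mu_k\|_{TV}\le\omega_\eta(h)/h=o(\sqrt k).$$
By Lemma 2, $\ell(\eta_k,\mu_k)\le\ell(\eta_k,\eta)\le C\sqrt h$, with $C$ depending only on $\gamma$.

Two unit-mass predictions on the grid differ by at most $2\ell/h$ in $\|\cdot\|_{TV}$. Applying this to $\eta_k=U^n\eta_k$ and $U^n\mu_k$ gives, for every $n$,
$$\|\eta_k\|_{TV}\le\kappa^n\|\mu_k\|_{TV}+2C\gamma^{n/2}h^{-1/2}.$$
Divide by $\sqrt k$, let $k\to\infty$, and then let $n\to\infty$. ∎

### Which features keep it bounded

For $\mu\in\mathcal G$ and $s>0$, define
$$\|\mu\|_s=\sup\big\{\langle\mu,f\rangle:\ f:\mathbb R\to[-1,1]\text{ is }(1/s)\text{-Lipschitz}\big\}.$$
Say that $\mu$ is *carried by* a closed interval if its cumulative function is zero to the left of the interval and constant to the right. Then $\langle\mu,f\rangle$ depends only on the restriction of $f$ to that interval. We use three properties.

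- **(P1)** The seminorm $\|\mu\|_s$ is nonincreasing in $s$. If $\mu$ has mass $m$, then $|m|\le\|\mu\|_s\le|m|+s^{-1}\|F\|_{L^2[0,1]}$. For a signed measure, $\|\mu\|_s\le|\mu|$.
- **(P2)** If $S(z)=a+cz$ with $c>0$ maps $[0,1]$ into itself, then $\|S_\#\mu\|_s=\|\mu\|_{s/c}$.
- **(P3)** If finitely many $\mu_i$ are carried by intervals at mutual distance at least $2s$, then $\|\sum_i\mu_i\|_s=\sum_i\|\mu_i\|_s$.

The first two follow from the definitions. For the third, choose a test function for each $\mu_i$ and join their restrictions linearly across the gaps.

**Proof of Theorem 3.** For a state aggregation, $\Pi$ takes weighted averages within classes. Then $U$ preserves probability distributions, which proves part 1.

For part 2, join $x$ and $y$ whenever $\Pi(x,y)\ne0$. This graph is undirected, and $\Pi$ is block diagonal over its connected components. If $\Pi$ were nonnegative, each block would be an irreducible stochastic matrix, whose fixed vectors are constant. Then $V$ would be a state aggregation. So some component $B$ contains a negative entry.

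The matrix $(|\Pi(x,y)|)_{x,y\in B}$ is irreducible. Its row sums are at least 1, and one of them exceeds 1. By the Perron–Frobenius theorem, there are a positive probability vector $u$ on $B$ and a number $\rho$ with
$$\sum_{x\in B}u(x)|\Pi(x,y)|=\rho\,u(y)\qquad(y\in B). \tag{4}$$
Summing over $y$ shows that $\rho>1$. Let $E$ be the diagonal matrix of the indicator $\mathbf 1_B$. It commutes with $\Pi$, and $\mathbf 1_B\in V$.

*Step 1: the environment.* Let $\bar r$ be the midpoint of the open interval $I_0=(\gamma(1-\gamma),\,1-\gamma)$. Choose $2|B|$ distinct points $r_y^\pm\in I_0$, for $y\in B$, with $r_y^++r_y^-=2\bar r$. Choose $L$ so large that the intervals $[r_y^\pm,\,r_y^\pm+\gamma^{L+1}]$ are disjoint and contained in $I_0$. The sets $\gamma^nI_0$ are disjoint, so all the intervals
$$\gamma^n\,[r_y^\pm,\ r_y^\pm+\gamma^{L+1}],\qquad n\ge0,\ y\in B, \tag{5}$$
are disjoint as well.

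For a small $p>0$, fixed below, let
$$P=(1-p^2)I+p^2\,\mathbf 1\xi^\top .$$
At $y\in B$, the reward is $r_y^+$ or $r_y^-$ with probability $p/2$ each, and zero otherwise. Outside $B$ it is zero.

The matrix $P$ is positive, has stationary distribution $\xi$, and commutes with $\Pi$. Also $\mathbb ER=p\bar r\,\mathbf 1_B\in V$. So the ordinary Bellman operator preserves $V$.

*Step 2: a renewal equation.* Let $\nu=P\eta_\infty$, so that $\Pi\nu=\nu$. Let $G$ be the push-forward by $z\mapsto\gamma z$. Define
$$(S_n\mu)(y)=\tfrac12\sum_\pm\big(z\mapsto\gamma^n(r_y^\pm+\gamma z)\big)_\#\,\mu(y)\qquad(y\in B),$$
and $(S_n\mu)(y)=0$ for $y\notin B$. Then $S_n=G^nS_0$, and $T\eta_\infty=(I-pE)G\nu+pS_0\nu$. Applying $P\Pi$ gives
$$\nu=QG\nu+pPE\,\Pi S_0\nu,\qquad Q=P(I-pE).$$
The matrix $Q$ is nonnegative, with row sums at most $1-p^3\xi(B)<1$. By (P1) and (P2), $G$ does not increase $\|\cdot\|_s$. We may therefore iterate, with convergence in every $\|\cdot\|_s$:
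$$\nu=\sum_{n\ge0}W_n\,\Pi S_n\nu,\qquad W_n=p\,Q^nPE\ge0 . \tag{6}$$
Since $pPE\mathbf 1=\mathbf 1-Q\mathbf 1$, we have $\sum_nW_n\mathbf 1=\mathbf 1$. For $x\in B$,
$$W_n(x,x)\ge q_n:=p(1-p)^n(1-p^2)^{n+1}.$$

As $p\to0$, the geometric sum $\sum_{n\ge L}q_n$ tends to 1. The quantities $u,\rho,\kappa,L$ do not depend on $p$. So we can fix $p$ and an integer $L'\ge L$ for which
$$\theta=1-\sum_{n=L}^{L'}q_n\qquad\text{and}\qquad\varepsilon=\frac{\theta\kappa}{\min_yu(y)}$$
are small enough that
$$\rho':=\frac{\rho\,(1-\theta)(1-2\varepsilon)}{1+\varepsilon}>1 .$$

*Step 3: the dominant part.* For predictions restricted to $B$, put
$$[\mu]_s=\sum_{x\in B}u(x)\|\mu(x)\|_s,\qquad \mathcal A=\sum_{n=L}^{L'}q_n\,\Pi S_n,\qquad s_n=s\gamma^{-n-1}.$$
By (6), for $x\in B$ the difference $(\nu-\mathcal A\nu)(x)$ is a combination of the terms $(\Pi S_n\nu)(x')$, with nonnegative coefficients summing to $\theta$. By (P1) and (P2), each such term has seminorm at most $\kappa\max_{y\in B}\|\nu(y)\|_s$. Hence
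$$[\nu-\mathcal A\nu]_s\le\varepsilon[\nu]_s\qquad\text{for all }s>0. \tag{7}$$

By (P2) and (4), every $\mu$ satisfies
$$[\mathcal A\mu]_s\le\rho\sum_{n=L}^{L'}q_n[\mu]_{s_n}. \tag{8}$$

Let $2s_*>0$ be the least distance between the intervals (5) with $L\le n\le L'$. Suppose that every $\mu(y)$ is carried by $[0,\gamma^L]$. Then the individual push-forwards making up $(\mathcal A\mu)(x)$ are carried by those intervals. By (P3), *equality holds in (8) for $s\le s_*$*. This applies to $\mu=\mathcal A\nu$, since each map in $\mathcal A$ sends $[0,1]$ into $[0,\gamma^L]$.

*Step 4: growth across scales.* Let $s\le s_*$. We use the equality case of (8) for $\mathcal A\nu$, and the inequality for $\nu-\mathcal A\nu$. Together with (7) and monotonicity in $s$, these give
$$\begin{aligned}
(1+\varepsilon)[\nu]_s\ \ge\ [\mathcal A\nu]_s&\ge[\mathcal A\mathcal A\nu]_s-[\mathcal A(\nu-\mathcal A\nu)]_s\\
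&\ge\rho\sum_{n=L}^{L'}q_n\big([\mathcal A\nu]_{s_n}-[\nu-\mathcal A\nu]_{s_n}\big)\\
&\ge\rho\,(1-2\varepsilon)(1-\theta)\,[\nu]_{s_{L'}} .
\end{aligned}$$
Thus $[\nu]_s\ge\rho'\,[\nu]_{s/\gamma^{L'+1}}$ for all $s\le s_*$.

By (P1), $1\le[\nu]_s<\infty$ for every $s$. Iterating gives $[\nu]_s\ge c\,s^{-2\alpha}$ for $s\le s_*$, where $c>0$ and
$$2\alpha=\frac{\log\rho'}{(L'+1)\log(1/\gamma)}>0 .$$
Each $\nu(x)$ is a convex combination of the $\eta_\infty(y)$, so $\max_y\|\eta_\infty(y)\|_s\ge c\,s^{-2\alpha}$. By (P1), some $\eta_\infty(y)$ is not a finite signed measure.

Finally take $s=\sqrt h$. By (P1) and Lemma 2,
$$\|\eta_k(y)-\eta_\infty(y)\|_s\le s^{-1}\xi(y)^{-1/2}\,\ell(\eta_k,\eta_\infty)=O(1).$$
Therefore $\max_y|\eta_k(y)|\ge c\,h^{-\alpha}-O(1)$. Since $\xi$ is positive, this gives the lower bound on $N_k$. ∎

### Which statistics can be read off

**Proof of Theorem 4.** Bernstein's theorem states that the Fourier coefficients of a periodic $\tau$-Hölder function, $\tau>1/2$, are absolutely summable. Their absolute sum is at most a constant, depending on $\tau$ and the period, times the Hölder norm (Katznelson, 2004, Section I.6).

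Extend $f$ to an even function of period 2. Then $f(z)=\sum_nc_ne^{i\pi nz}$ with $\sum_n|c_n|\le C_\tau\|f\|_{C^\tau}$, and
$$\langle\eta_k,f\rangle=\sum_nc_n\,\hat\eta_k(\pi n).$$
The bound in part 1 follows from Lemma 2. Convergence follows from the same lemma by dominated convergence.

For part 2, choose $\alpha\in(\tau,1/2)$ and take the problem given by Theorem 2. For each large $k$, some state $x$ has $|\eta_k(x)|\ge ck^\alpha$. Let $f_k$ interpolate linearly between the signs of the weights of $\eta_k(x)$. Then
$$\langle\eta_k(x),f_k\rangle\ge ck^\alpha,\qquad \|f_k\|_{C^\tau}\le1+2h^{-\tau}.$$
The linear maps $f\mapsto\langle\eta_k,f\rangle$ from $C^\tau$ to $\mathbb R^{\mathcal X}$ thus have unbounded norms. By the uniform boundedness principle, they are unbounded on some single $f\in C^\tau$. The predictions have unit mass, so an affine rescaling places the values of $f$ in $[0,1]$ without affecting this. ∎
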